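# The Richness of Separated Data near the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

In the sampling theory of Smale and Zhou [13] the effect of noise is governed by one number, the richness of the data. Two geometric quantities are attached there to a sampling set. Its density is used to bound the richness from below. Its separation is used only to bound the sampling operator from above. Adding points never lowers the richness, so separation appears to have no bearing on it.

This paper asks: *how rich must a set be when its density and its separation are both given?* We answer this for the Shannon kernel on the line, up to absolute constants, for all values of the two parameters.

Separation turns out to matter near the Nyquist rate. Suppose that no gap exceeds $1-\varepsilon$. The classical lower bound for the squared richness has order $\varepsilon^2$. With any fixed separation $0<s<1$, the true order is $\varepsilon\log(1/\varepsilon)$. The logarithm sets in when the separation is about $1/\log(1/\varepsilon)$, and there we find the exact asymptotics. For fixed separation we determine the order but not the constant.

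One consequence is the order of the worst condition number of a Fourier matrix whose separated nodes satisfy the Nyquist gap condition.

## §2. Motivating Examples

Let $PW_B$ be the space of functions in $L^2(\mathbb R)$ whose Fourier transform $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$ is supported on $[-B,B]$. Write $\|\cdot\|$ for the $L^2$ norm. Take the kernel $K(x,u)=\phi(x-u)$ with $\phi(x)=\sin(\pi x)/(\pi x)$, and the centers $\bar t=\mathbb Z$. The representation space of [13] is then $PW_\pi$, and the **richness** $\lambda_{\bar x}$ of a locally finite set $\bar x\subset\mathbb R$ is given by
$$\lambda_{\bar x}^2=\inf\Big\{\sum_{x\in\bar x}|f(x)|^2:\ f\in PW_\pi,\ \|f\|=1\Big\}.$$
Real and complex functions give the same infimum. All three examples below have gaps at most $1-\varepsilon$. The last two are made precise in Section 9.

**Example 1 (the grid).** *For $\bar x=(1-\varepsilon)\mathbb Z$ the Shannon theorem gives $\lambda_{\bar x}^2=1/(1-\varepsilon)$. Nothing is lost as $\varepsilon\to0$.*

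**Example 2 (twins).** *At the points $k\pm\varepsilon/2$, $k\in\mathbb Z$, we have $|\sin\pi x|\le\pi\varepsilon/2$. After an arbitrarily small dilation this set has $\lambda_{\bar x}^2\le\pi^2\varepsilon^2$. The example depends on points that nearly collide.*

**Example 3 (rare insertions).** *Start from the grid, and once in every $\eta/\varepsilon$ steps stretch it by a small amount $\eta$. The density drops to one, and a bounded function of band $\pi$ vanishes on the new set. One extra point at each stretch restores the gap condition. The function is of size about $\varepsilon^{-\eta}$ there, so its mean squared sample is about $(\varepsilon/\eta)\varepsilon^{-2\eta}$. The best $\eta$ gives the order $\varepsilon\log(1/\varepsilon)$, and no points collide.*

## §3. Density, Separation and Richness

A set is $\Delta$-dense in $\mathbb R$ when it is unbounded in both directions and its gaps are at most $2\Delta$. Its separation $\mathrm{Sep}_{\bar x}$ is the infimum of its gaps. Gröchenig's inequality [9] implies $\lambda_{\bar x}^2\ge(1-2\Delta)^2/(2\Delta)$ for $\Delta<1/2$. For $\Delta\le1/4$ this is within a factor 4 of the value for the grid. So we assume throughout that
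$$0<\varepsilon:=1-2\Delta\le\tfrac12,\qquad 0\le s\le1-\varepsilon .$$

**Definition 1.** *The **guaranteed richness** $\Lambda=\Lambda(\varepsilon,s)$ is the infimum of $\lambda_{\bar x}$ over all $\Delta$-dense sets with $\mathrm{Sep}_{\bar x}\ge s$.*

Put
$$\kappa=\frac{1-s}{\varepsilon},\qquad t=\max\{\varepsilon,s\},\qquad L=\log\frac1\varepsilon .$$
The letters $c,C$ denote positive constants, absolute unless a dependence is indicated.

**Theorem 1.** *For all $\varepsilon$ and $s$ as above, $c\,\Theta\le\Lambda^2\le C\,\Theta$, where*
$$\Theta=\varepsilon^2+\varepsilon s+s^2\,\frac{1+\log\kappa}{\kappa}.$$

Thus $\Lambda^2$ has order $\varepsilon^2$ for $s\le\varepsilon$, order $\varepsilon s$ for $\varepsilon\le s\le1/L$, and order $\varepsilon s^2L$ for larger $s$ bounded away from 1. It reaches order one as the set becomes a grid. The passage to the logarithmic regime can be described exactly.

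**Theorem 2.** *If $\varepsilon\to0$ and $tL\to\tau\in[0,\infty)$, then*
$$\frac{\Lambda^2}{\pi^2\varepsilon t}\ \longrightarrow\ \Phi(\tau):=\begin{cases}e^{2\tau},&\tau\le1/2,\\ 2e\tau,&\tau\ge1/2.\end{cases}$$

The lower bounds are proved in Sections 4–8, and the upper bounds in Section 9.

Suppose that $f^*\in PW_\pi$ is sampled on $\bar x$ with noise of $\ell^2$ norm at most $\mathcal B$, and let $f_{\mathbf z}$ be the least squares reconstruction. The samples of $f_{\mathbf z}-f^*$ form an orthogonal projection of the noise, so $\|f_{\mathbf z}-f^*\|\le\mathcal B/\lambda_{\bar x}$. On the other hand, zero data are consistent with both $f$ and $-f$ whenever the samples of $f$ have norm at most $\mathcal B$. Theorem 1 therefore gives the following. For comparison, the error bound of [13, Corollary 2] requires $\Delta\le1/500$.

**Corollary 1.** *Fix $0<s<1$. If $\bar x$ is $\Delta$-dense and $\mathrm{Sep}_{\bar x}\ge s$, then*
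$$\|f_{\mathbf z}-f^*\|^2\le\frac{C_s\mathcal B^2}{\varepsilon\log(1/\varepsilon)}.$$
*No method has a worst case error of smaller order over these sets and noises.*

**Remark.** *That $\Delta<1/2$ suffices for rich data belongs to the theory begun by Duffin and Schaeffer [5]; see [12] for the description of all sampling sets. The bound of order $\varepsilon^2$ in [9] underlies the algorithms of [7] and [1]. Gagnaire [8] has recently refined that inequality, but by Example 2 no bound in terms of $\Delta$ alone can improve its order. We know of no earlier bound of better order for separated sets. Sampling near the critical density is studied in [11] for the supremum norm, and in [4] for well chosen sets.*

**Remark.** *The Voronoi weights of our sets lie between $s$ and $1$. So for fixed $0<s<1$ the order $\varepsilon L$ also holds for the squared weighted richness of [13, §6].*

## §4. Piecewise Linear Interpolation

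Write $\bar x=(x_j)$ in increasing order. Let $h_j$ and $m_j$ be the length and the midpoint of the gap $[x_j,x_{j+1}]$. Call $\bar x$ **reduced** if $h_{j-1}+h_j>1/2$ for every $j$.

Every $\Delta$-dense set has a reduced $\Delta$-dense subset. Star with one of its points, and move in each direction by passing repeatedly to the farthest point within $1-\varepsilon$. Then delete the starting point if it is redundant. So for lower bounds we may assume that $\bar x$ is reduced, and we do so through Section 8. A gap is **short** if $h_j<1/4$. Two short gaps have no common endpoint.

Let $f\in PW_\pi$ be real, and put $f_j=f(x_j)$ and $S=\sum f_j^2$. We use freely Bernstein's inequality and the Plancherel–Pólya inequality [15]. The latter gives
$$\sum_j|g(u_j)|^2\le C(B+\rho^{-1})\|g\|^2$$
for $g\in PW_B$ and $\rho$-separated points $u_j$. For $B\le2\pi$ and $\rho\ge1/4$ it also holds with suprema over the unit discs about the $u_j$.

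On the Sobolev space $W^{1,2}(\mathbb R)$ define the quadratic form $\mathcal E(g)=\|g'\|^2-\pi^2\|g\|^2$.

**Lemma 1.** *Consider any set with gaps at most $1-\varepsilon$.*

*(a) If $g\in W^{1,2}$ vanishes on it, then $\mathcal E(g)\ge2\pi^2\varepsilon\|g\|^2$.*

*(b) If $p\in W^{1,2}$ agrees with $f$ on it, then $\pi\sqrt{2\varepsilon}\,\|f\|$ and $|\mathcal E(f)|^{1/2}$ are both at most $\|p'\|+\pi\|p\|$.*

**Proof.** Wirtinger's inequality on each gap gives $\pi\|g\|\le(1-\varepsilon)\|g'\|$, which implies (a). Take $g=f-p$ and split the Fourier integral for $\mathcal E(g)$ at $|\xi|=\pi$. This gives
$$2\pi^2\varepsilon\|f-p\|^2+\frac1{2\pi}\int_{-\pi}^{\pi}(\pi^2-\xi^2)|\hat f-\hat p|^2\le\frac1{2\pi}\int_{|\xi|>\pi}\xi^2|\hat p|^2\le\|p'\|^2 .$$
Now (b) follows from the triangle inequality. □

Let $p$ be the piecewise linear interpolant of $f$ on $\bar x$. Then $\|p\|^2\le S$ and $\|p'\|^2=\sum(f_{j+1}-f_j)^2/h_j$. If $s>0$, the last sum is at most $4S/s$, so
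$$2\pi^2\varepsilon\|f\|^2\le27S/s,\qquad|\mathcal E(f)|\le27S/s.\tag{4.1}$$

**Proposition 1.** *We have $\Lambda^2\ge\max\{\varepsilon^2,\varepsilon s/2\}$ and $\Lambda\ge\pi\sqrt{\varepsilon t}\,(1-C\sqrt t)$.*

**Proof.** The bound $\varepsilon s/2$ follows from (4.1). The bound $\varepsilon^2$ is the classical one [9, 6]. Indeed, $p'$ is an orthogonal projection of $f'$, so
$$\|f-p\|\le(1-\varepsilon)\|f'\|/\pi\le(1-\varepsilon)\|f\|,$$
and $\sqrt S\ge\|p\|\ge\varepsilon\|f\|$.

For the second statement, suppose first that $s\ge\varepsilon$. The short gaps contribute at most $2S/s$ to $\|p'\|^2$, and the others at most $16S$. By Lemma 1, $\pi\sqrt{2\varepsilon}\|f\|\le(\sqrt{2/s}+C)\sqrt S$, as required.

If $s<\varepsilon$, move both endpoints of every short gap inward by $\min\{\varepsilon/4,h_j/2\}$. The new gaps are at most $1-\varepsilon/2$, and a short gap now has length $(h_j-\varepsilon/2)_+\le h_j^2/(2\varepsilon)$. Apply the mean value theorem, and the Plancherel–Pólya inequality for $f'$ and $f''$. The samples, and the difference quotients on the surviving short gaps, change by at most $C\varepsilon\|f\|$ in $\ell^2$. Lemma 1 for the new linear interpolant, with $\varepsilon/2$ in place of $\varepsilon$, gives
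$$\pi\sqrt\varepsilon\,\|f\|\le(\varepsilon^{-1/2}+C)\sqrt S+C\varepsilon\|f\| .$$
This proves the remaining case. □

## §5. Interpolation with a Wider Band

The logarithm requires an interpolant which is itself band-limited. The next lemma is of Ingham type; compare [2].

**Lemma 2.** *There is an absolute constant $A$ with the following property. Let $\bar x$ be reduced, with gaps in $[s,1]$, where $0<s<1$. Every real sequence $y\in\ell^2$ is interpolated on $\bar x$ by a real $p\in PW_{\pi+A(1-s)}$ with $\|p\|\le Cs^{-1}\|y\|_{\ell^2}$.*

**Proof.** First let $s\le1/2$. Put
$$\|y\|_*^2=\sum_jy_j^2+\sum_{h_j<1/4}\frac{(y_{j+1}-y_j)^2}{h_j^2}\le Cs^{-2}\|y\|_{\ell^2}^2 .$$
The short gaps and the remaining points of $\bar x$ are at mutual distance at least $1/4$. On each of them take the affine or constant interpolant, and multiply it by a smooth cutoff. The sum $u$ of these pieces interpolates $y$, and $\|u\|_{W^{3,2}}\le C\|y\|_*$.

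Let $u_B$ be the projection of $u$ onto $PW_B$. By the Sobolev inequality,
$$\|(u-u_B)|_{\bar x}\|_*\le C\|u-u_B\|_{W^{2,2}}\le CB^{-1}\|y\|_* .$$
Fix $B$ so that $CB^{-1}\le1/2$. Repeating the construction on the residuals gives a geometrically convergent series. Its sum $p\in PW_B$ interpolates $y$, and $\|p\|\le C\|y\|_*$. Any $A\ge2B$ will do.

Now let $s>1/2$ and $\ell=1/(1-s)$. Kadec's theorem [10, 15] gives
$$\int_{-\pi}^\pi\Big|\sum_ka_ke^{iu_k\xi}\Big|^2d\xi\ge c\sum_k|a_k|^2\qquad\text{if }|u_k-k|\le1/10\text{ for all }k .$$
After a translation this applies to the points of $\bar x$ in any interval of length $\ell/20$. Indeed, there $k\le\ell/10$ and $|x_{j+k}-x_j-k|\le k/\ell$.

Fix a function $\chi$ supported on $[0,1/20]$ with $\|\chi\|=1$. Given a finite sum $T(\xi)=\sum a_je^{ix_j\xi}$, use the coefficients $a_j\chi(x_j/\ell-v)$ and integrate over $v\in\mathbb R$. By Plancherel's formula,
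$$c\sum|a_j|^2\le\frac1{2\pi}\int|\hat\chi(\zeta)|^2\int_{-\pi}^{\pi}|T(\xi+\zeta/\ell)|^2d\xi\,d\zeta .$$
The inner integral is at most $C\sum|a_j|^2$, by the dual form of the Plancherel–Pólya inequality. For large $A$, the range $|\zeta|>A$ therefore accounts for at most half of the left side. Hence
$$\int_{|\xi|\le\pi+A/\ell}|T|^2\ge\frac c2\sum|a_j|^2 .$$
So the adjoint of the sampling operator on $PW_{\pi+A/\ell}$ is bounded below, and that operator has a right inverse of norm at most $C$. Take real parts. □

## §6. An Inequality in the Plane

Write $z=x+iy$. In this section $Q$ runs over the squares $[k,k+1]\times[1,2]$, $k\in\mathbb Z$, and their reflections in the real axis.

**Standing Hypothesis.** *The function $R\ge0$ is continuous on $\mathbb C$ and tends to zero at infinity. On $\{R>0\}$ the function $u=\log R$ is locally in $W^{1,2}$. The vector field $\mathbf a$ vanishes off the squares, and $R|\mathbf a|\le\gamma_Q$ on $Q$, where $\sum\gamma_Q^2<\infty$. Finally, for some $0<\delta\le1$,*
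$$\iint\nabla u\cdot\nabla\varphi+\delta\int_{\mathbb R}\varphi\le\iint\mathbf a\cdot\nabla\varphi\tag{6.1}$$
*for all continuous $\varphi\ge0$ in $W^{1,2}$ with compact support in $\{R>0\}$.*

**Proposition 2.** *(a) Under this hypothesis, $\iint_{\{R>0\}}|\nabla R|^2\le\sum\gamma_Q^2$.*

*(b) If also the oscillation of $R$ on each $Q$ is at most $\gamma_Q$, then*
$$\delta\Big(1+\log\frac1\delta\Big)\int_{\mathbb R}R^2\le C\sum_Q\gamma_Q^2 .$$

**Proof.** For $r>0$ take $\varphi=(u-\log r)_+$ in (6.1). The Schwarz inequality gives $\iint_{\{R>r\}}|\nabla u|^2\le\iint_{\{R>r\}}|\mathbf a|^2$. Integration against $2r\,dr$ proves (a).

For (b) we again fix a level $r$. On some squares we remove $\mathbf a$ by a Cauchy transform. The others are avoided by the test function.

Let $M_Q=\max_QR$. Let $\mathcal G_r$ be the finite family of squares with $M_Q>\max\{r,2\gamma_Q\}$. On such a square $R\ge M_Q/2$, so $|\mathbf a|\le\alpha_Q:=2\gamma_Q/M_Q$. The quantity
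$$N(r)=\sum_{Q\in\mathcal G_r}\alpha_Q^2+\sum_Q\Big(\log^+\frac{2\gamma_Q}r\Big)^2$$
satisfies
$$\int_0^\infty N(r)\,r\,dr\le3\sum\gamma_Q^2.\tag{6.2}$$

Let $\mathbf a_r$ be the restriction of $\mathbf a$ to the squares of $\mathcal G_r$. Regard it as a complex function, and put
$$w(z)=\frac1{2\pi}\,\mathrm{Re}\iint\frac{\mathbf a_r(\zeta)}{z-\zeta}\,dA(\zeta).$$
Then $w$ is bounded, continuous and locally in $W^{1,2}$, and its Laplacian is $\operatorname{div}\mathbf a_r$. Let $w_k$ be the maximum of $|w|$ on $[k,k+1]\times[-2,2]$. We claim that
$$\sum_kw_k^2\le CN(r).\tag{6.3}$$
A square over $[k',k'+1]$ with $|k-k'|\le10$ contributes at most $C\alpha_Q$ to $w_k$. For the other squares,
$$\frac1{z-\zeta}=\frac1{k-k'}+O(|k-k'|^{-2}).$$
The discrete Hilbert transform is bounded on $\ell^2$, and (6.3) follows.

Put $D=e\delta^{-1/2}$ and $\theta(z)=(1-\log^+|z|/\log D)_+$, so that $\iint|\nabla\theta|^2=2\pi/\log D$. For a square $Q$ over $[k,k+1]$ with center $z_Q$, let
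$$b_Q=\log^+\frac{2\gamma_Q}r+(w_k-1)_+ .$$
Only finitely many $b_Q$ are nonzero, and $\sum b_Q^2\le CN(r)$. The function $Z(z)=\max_Qb_Q\,\theta(z-z_Q)$ therefore satisfies
$$\iint|\nabla Z|^2\le\frac{CN(r)}{\log D},\qquad\int_{\mathbb R}Z^2\le CDN(r).\tag{6.4}$$

Set $U=u-\log r-w$ and $\varphi=(U-1-Z)_+$, with $\varphi=0$ where $R=0$. This function is admissible in (6.1), since $\varphi>0$ implies $R>re^{-\sup|w|}$. On a square outside $\mathcal G_r$ we have $U-1\le b_Q\le Z$, so $\varphi$ vanishes there. Consequently
$$\iint\mathbf a\cdot\nabla\varphi=\iint\mathbf a_r\cdot\nabla\varphi=\iint\nabla w\cdot\nabla\varphi ,$$
and (6.1) becomes
$$\delta\int_{\mathbb R}\varphi\le-\iint\nabla U\cdot\nabla\varphi=-\iint|\nabla\varphi|^2-\iint\nabla Z\cdot\nabla\varphi\le\frac14\iint|\nabla Z|^2 .$$

Where $R>e^4r$, one of $\varphi$, $Z$, $|w|$ is at least 1. By (6.3) and (6.4),
$$\big|\{x\in\mathbb R:R(x)>e^4r\}\big|\le\int_{\mathbb R}(\varphi+Z^2+w^2)\le\frac{CN(r)}{\delta(1+\log(1/\delta))}.$$
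Integrate against $r\,dr$ and use (6.2). □

## §7. The Logarithm

The next result needs no separation. It says that a function with dense zeros and a slightly wider band must keep a definite part of its energy outside $[-\pi,\pi]$.

**Theorem 3.** *Let $A>0$, $1\le\ell\le1/\varepsilon$ and $\delta=\varepsilon\ell$. If real functions $f\in PW_\pi$ and $p\in PW_{\pi+A/\ell}$ agree on a $\Delta$-dense set, then*
$$\delta\Big(1+\log\frac1\delta\Big)\|f\|^2\le C_A\|p\|^2 .$$

**Proof.** We may take the set $\bar x$ to be reduced. Define
$$\rho(\zeta)=\frac12\log\Big|\zeta^2-\frac14\Big|-\int_{-1/2}^{1/2}\log|\zeta-v|\,dv,\qquad P(z)=\sum_j\rho\Big(\frac{z-m_j}{h_j}\Big).$$
The function $\rho$ is $O(|\zeta|^{-2})$ at infinity. Its only singularities are the terms $\frac12\log|\zeta\mp\frac12|$. Since $h_j\le1$ and $m_{j+1}-m_j\ge1/4$, it follows that
$$c\prod_j\min\{1,|z-x_j|\}\le e^{P(z)}\le C.\tag{7.1}$$
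In particular $|P|\le C$ for $|y|\ge1/4$. The Laplacian of $P+\pi|y|$ is
$$2\pi\Big(\sum_j\delta_{x_j}-\mu\Big).\tag{7.2}$$
Here $\delta_{x_j}$ is a point mass, and $\mu$ is the measure on $\mathbb R$ with density $1/h_j-1\ge\varepsilon$ on the $j$th gap.

Fix a smooth even function $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put
$$R(z)=|f(\ell z)-\chi(y)p(\ell z)|\,e^{-\pi\ell|y|-P(\ell z)}.$$
This function is even in $y$. It is continuous, because the zeros of $f-p$ cancel the singularities of $P$.

It also tends to zero at infinity. Indeed, $|f(z)|e^{-\pi|y|}\to0$ at infinity, and $p\to0$ in horizontal strips. Near the real axis, (7.1) and the maximum principle give
$$|f-p|(z)\,e^{-P(z)}\le C\max_{|\zeta-z|=2}|f-p|(\zeta).$$

In the upper half plane let $\tilde P$ be holomorphic with real part $P$. There $R=|V|$, where
$$V=F-\chi(y)E,\qquad F(z)=f(\ell z)e^{i\pi\ell z-\tilde P(\ell z)},\qquad E(z)=p(\ell z)e^{i\pi\ell z-\tilde P(\ell z)} .$$
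Where $V\ne0$, the Laplacian of $\log|V|$ is $\operatorname{div}\mathbf a$, with $\mathbf a=2\bar\partial V/V$. Thus $R|\mathbf a|=|\chi'E|$. Extend $\mathbf a$ to the lower half plane by reflection.

Near the real axis, on $\{R>0\}$, the function $\log R$ is locally the sum of a harmonic function and the potential of a bounded density on $\mathbb R$. By (7.2) its Laplacian is a measure on $\mathbb R$ with density at least $2\pi\varepsilon\ell$. So (6.1) holds.

Put $n=\|p\|^2/\ell$. By Plancherel's formula, $\iint_{1/4<y<3}|E|^2\le C_An$. For an upper square $Q$, let $Q^*$ be the concentric square of side 2. Cauchy's estimates give
$$\sum_Q\sup_{Q^*}(|E|^2+|E'|^2)\le C_An .$$
Hence the Standing Hypothesis holds, and Proposition 2(a) yields $\iint|\nabla R|^2\le C_An$.

Next we bound the oscillations. Where $V\ne0$ we have $|\nabla R|\ge|\partial V|-|\bar\partial V|$, while $\nabla V=0$ almost everywhere on $\{V=0\}$. Therefore
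$$|F'|\le|\nabla R|+C(|E|+|E'|)$$
almost everywhere. Since $F'$ is holomorphic,
$$\sum_Q\sup_Q|F'|^2\le C\sum_Q\iint_{Q^*}|F'|^2\le C_An .$$

So Proposition 2(b) applies with $\gamma_Q=C\sup_Q(|F'|+|E|)$, and the same values on the reflected squares. By (7.1), $\int_{\mathbb R}R^2\ge c\|f-p\|^2/\ell$. We obtain
$$\delta(1+\log(1/\delta))\|f-p\|^2\le C_A\|p\|^2 .$$
The theorem follows because $\delta(1+\log(1/\delta))\le1$. □

**Proof of the lower bound in Theorem 1.** Proposition 1 accounts for the first two terms of $\Theta$. For $s>0$, interpolate the samples of $f$ by Lemma 2, so that $\|p\|^2\le CS/s^2$. Theorem 3 with $\ell=1/(1-s)$ and $\delta=1/\kappa$ gives the third term. □

**Remark.** *Weights made from the potential of the sampling points minus a smeared copy are used by Berndtsson and Ortega-Cerdà [3]. Removing $\bar\partial V/V$ by a Cauchy transform is the similarity principle of Carleman, Bers and Vekua [14]. Here that principle is applied one level at a time, and the gain comes from the small capacity of the squares that remain.*

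## §8. The Exact Transition

We prove the lower bound in Theorem 2. For $\tau=0$ it is contained in Proposition 1. Let $\tau>0$, so that $t=s\sim\tau/L$. Normalize $f$ by $S=s$. We must show that
$$\pi^2\varepsilon\|f\|^2\le1/\Phi(\tau)+o(1).$$
Constants may now depend on $\tau$. All estimates are uniform in $f$ and $\bar x$.

We use the entire function
$$H(z)=e^{i\pi z}\big(f'(z)-i\pi f(z)\big),\qquad H'(z)=e^{i\pi z}\big(f''(z)+\pi^2f(z)\big).$$
On the real axis,
$$|H|^2=f'^2+\pi^2f^2,\qquad\partial_y|H|^2=-2\pi f\,(f''+\pi^2f).\tag{8.1}$$
The spectrum of $H$ lies in $[0,2\pi]$, and $|\hat H(\xi+\pi)|=(\pi-\xi)|\hat f(\xi)|$. So (4.1) gives
$$\int\zeta|\hat H(\zeta)|^2d\zeta\le C,\qquad\|H'\|\le C,\qquad\varepsilon\|H\|^2\le C.\tag{8.2}$$

Choose a finite set $J$ of indices with $h_j<\sqrt s$, so large that
$$\sum_{j\notin J}(f_j^2+f_{j+1}^2)/h_j\le3\sqrt s.\tag{8.3}$$
For small $s$, the closed discs $B_j$ of radius $1/8$ about $m_j$, $j\in J$, are disjoint and contain their gaps. Let $M_j$ be the maximum of $|H|$ on the upper half of $B_j$. Let $d(x)$ be the distance from $x$ to $\{m_j:j\in J\}$.

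**Lemma 3.** *We have $\sum_JM_j^2\le(2+o(1))/s$, and*
$$\int_{\{d\le\rho\}}|H|^2dx\le C\rho L\qquad(1\le\rho\le1/\varepsilon).$$

**Proof.** At some point of the $j$th gap, $f'=(f_{j+1}-f_j)/h_j$. Hence
$$M_j\le|f_{j+1}-f_j|/s+\pi|f_j|+\pi\sqrt s\,M_j+\sup_{B_j}|H'| .$$
In $\ell^2(J)$ the first term has norm at most $\sqrt{2/s}$. The second and the last have bounded norms. This proves the first claim.

Take a maximal $\rho$-separated subset $X$ of the centers. Write $H=H_0+H_1+\dots+H_n$, where $H_0$ has spectrum in $[0,1/\rho]$, $H_i$ has spectrum in $[2^{i-1}/\rho,2^i/\rho]$, and $n\le CL$. By (8.2) and the Plancherel–Pólya inequality,
$$\|H-H_0\|^2\le C\rho,\qquad\|H_0'\|^2\le C/\rho,\qquad\sum_{i\ge1}\sum_{x\in X}|H_i(x)|^2\le C .$$
Thus $\sum_X|H_0(x)|^2\le2\sum M_j^2+Cn\le CL$. The intervals of radius $2\rho$ about the points of $X$ cover $\{d\le\rho\}$ with bounded overlap. Therefore
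$$\int_{\{d\le\rho\}}|H_0|^2\le C\rho\sum_X|H_0(x)|^2+C\rho^2\|H_0'\|^2\le C\rho L .\qquad\square$$

Put $D=1/(\varepsilon L^3)$ and $L'=\log(8D)\sim L$. Let $\omega$ be the continuous function which equals 1 on the discs $B_j$, equals 0 for $|y|\ge D$, and is bounded and harmonic elsewhere. It is even in $y$.

**Lemma 4.** *On the circles $\partial B_j$ we have $|\nabla\omega|\le8/L'$ from outside. On the real axis, $\|\omega'H\|=o(1)$ and $\varepsilon\int\omega f^2=o(1)$.*

**Proof.** The maximum principle gives $1-\omega(z)\le\log(8|z-m_j|)/L'$ outside $B_j$. This proves the first claim.

Apply Harnack's gradient estimate to $1-\omega$ on the disc of radius $d(x)-1/8$ about a real point $x$. It gives
$$|\omega'|\le\frac{C\log(2+d)}{(1+d)L}\qquad\text{where }1/8<d\le D.$$
Similarly $|\omega'|\le C/D$ where $d>D$. Summing Lemma 3 over dyadic values of $\rho$, we find
$$\|\omega'H\|^2\le C/L+C/(\varepsilon D^2)=o(1).$$

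If $d(x_0)>LD$, compare $\omega$ with the harmonic function
$$4\big((x-x_0)^2+D^2-y^2\big)/(LD)^2$$
on the rectangle $|x-x_0|\le LD/2$, $|y|\le D$. This gives $\omega(x_0)\le4/L^2$. Also $\varepsilon\int_{\{d\le LD\}}f^2\le C/L$ by Lemma 3. The last claim follows. □

Fix $0<b<1/2$. On $[0,1]$ define
$$\psi(v)=(1-2bv)e^{-2bv},\qquad\chi(v)=4b^2ve^{-2bv}.$$
Then $0<\psi\le1$, $\psi'+\chi=-4b\psi$ and $\chi'=4b^2\psi$.

**Lemma 5.** *We have*
$$\int_{\mathbb R}\psi(\omega)\,\partial_y|H|^2dx\le\frac{\pi\chi(1)}{L'}\sum_JM_j^2 .$$

**Proof.** Consider the field $Y=\psi(\omega)\nabla|H|^2+\chi(\omega)|H|^2\nabla\omega$ in the upper half plane. Off the circles and the line $y=D$,
$$\operatorname{div}Y=4\psi(\omega)\Big(|H'|^2-b\nabla\omega\cdot\nabla|H|^2+b^2|H|^2|\nabla\omega|^2\Big).$$
Since $\big|\nabla|H|^2\big|=2|H||H'|$, this is at least $4\psi(\omega)\big(|H'|-b|H||\nabla\omega|\big)^2\ge0$.

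The field is continuous across $y=D$, because $\chi(0)=0$. Across a semicircle its normal component jumps by $\chi(1)|H|^2|\nabla\omega|$. On the real axis $\partial_y\omega=0$.

Apply the divergence theorem on a large rectangle. Let first its width and then its height tend to infinity. The outer boundary terms vanish, since $H$ is an $L^2$ function with spectrum in $[0,2\pi]$. We get
$$\int_{\mathbb R}\psi(\omega)\partial_y|H|^2\le\chi(1)\sum_J\int_{\partial B_j\cap\{y>0\}}|H|^2|\nabla\omega| .$$
Now use the first claim of Lemma 4. □

**Proof of the lower bound in Theorem 2.** On the real axis let $\varphi=\psi(\omega)^{1/2}$, so that $|\varphi'|\le C_b|\omega'|$. Let $p$ be the piecewise linear interpolant of $\varphi f$ on $\bar x$. Then $\|p\|^2\le s$. By (8.3), $\|p'\|^2\le2\psi(1)+o(1)$. Lemmas 4 and 1(a) give
$$2\pi^2\varepsilon\|f\|^2\le\mathcal E(\varphi f-p)+o(1)\le\mathcal E(\varphi f)-2\mathcal E(\varphi f,p)+2\psi(1)+o(1),$$
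where $\mathcal E(\cdot,\cdot)$ is the associated bilinear form. Integrate by parts, and use (8.1), (8.2) and Lemma 4:
$$\mathcal E(\varphi f,p)=\int\varphi'(fp'-f'p)-\int\varphi\,(f''+\pi^2f)\,p=o(1),$$
$$\mathcal E(\varphi f)=\int\varphi'^2f^2+\frac1{2\pi}\int\psi(\omega)\,\partial_y|H|^2 .$$
By Lemmas 3, 4 and 5, the last expression is at most $\chi(1)/\tau+o(1)$. Hence
$$\limsup\ \pi^2\varepsilon\|f\|^2\le e^{-2b}\big(1-2b+2b^2/\tau\big).$$
Let $b$ increase to $\min\{\tau,1/2\}$. The right side tends to $1/\Phi(\tau)$. □

## §9. Sets of Small Richness

**Lemma 6.** *Let $\bar x$ have period $T$. Let $g$ be a finite sum of exponentials with frequencies in $(-\pi,\pi)$, such that $|g|$ has period $T$. Then*
$$\lambda_{\bar x}^2\int_0^T|g|^2\le\sum_{x\in\bar x\cap[0,T)}|g(x)|^2 .$$
*If the gaps lie in $[s,1-\varepsilon)$, this holds with $\Lambda$ in place of $\lambda_{\bar x}$ even when the frequencies $\pm\pi$ occur.*

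**Proof.** For small $\theta>0$ the function $g(x)\phi(\theta x)$ lies in $PW_\pi$. By Poisson's formula, $\sum_k\phi(\theta(x+kT))^2$ is constant in $x$. This proves the first statement. For the second, dilate $\bar x$ and $g$ by a factor slightly larger than 1. □

Let $\varepsilon<\eta\le1/4$, and let $m$ be an integer with $1/2\le m\varepsilon\le1$. Put
$$q=\lfloor m\varepsilon/\eta\rfloor+1\le m,\qquad a=1-q\eta/m .$$
Then
$$1-\tfrac32\varepsilon\le a<1-\varepsilon,\qquad q/m\le\varepsilon(1+2\eta)/\eta .\tag{9.1}$$

Let $\beta_k=\lfloor kq/m\rfloor-\lfloor(k-1)q/m\rfloor$, and call $k$ **marked** if $\beta_k=1$. Define
$$z_0=0,\qquad z_{k+1}-z_k=a+\tfrac\eta2(\beta_k+\beta_{k+1}),\qquad g(x)=\prod_{k=0}^{m-1}2\sin\frac{\pi(x-z_k)}m .$$
We have $z_{k+m}=z_k+m$, and $z_{k+n}-z_k\le n+\eta$ for all $n\ge1$. The function $g$ vanishes at every $z_k$. Its frequencies are $\pi(m-2k)/m$, $0\le k\le m$, and the two extreme coefficients have modulus 1. So
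$$\int_0^mg^2\ge2m.\tag{9.2}$$

**Lemma 7.** *Let $0\le i<m$. If no index in $[k-i+1,k+i]$ is marked, then on $[z_k,z_{k+1}]$*
$$|g|\le2\Big(\frac{e^2m}{i+1}\Big)^\eta .$$
*The case $i=0$ applies to every gap.*

**Proof.** Relabel so that $z_{-1}<x<z_0$. The function $v\mapsto\log(2\sin(\pi v/m))$ is concave on $(0,m)$. Bound its value at $z_k-x$ by its tangent at $k+\frac12$, whose slope is
$$c_k=\frac\pi m\cot\frac{\pi(k+1/2)}m .$$
We have $\prod_{k=0}^{m-1}2\sin(\pi(k+\frac12)/m)=2$ and $c_{m-1-k}=-c_k$. Therefore
$$\log\frac{|g(x)|}2\le\sum_{0\le k<(m-1)/2}c_k\big(z_k-z_{-1-k}-(2k+1)\big).$$
The bracket is at most $\eta$, and it is negative for $k<i$. Also $0<c_k\le1/(k+\frac12)$. So the sum is at most $\eta\big(2+\log(m/(i+1))\big)$. □

**Proof of the upper bounds in Theorems 1 and 2.** Suppose first that $t<1/4$, and let $\varepsilon<\eta\le t$. Replace each marked $z_k$ by the two points $z_k\pm t/2$. Each gap of the resulting set either equals $t$ or lies in $[a-t,a]$. So all gaps lie in $[s,1-\varepsilon)$.

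By Bernstein's inequality and Lemma 7, $|g|\le\pi t(e^2/\varepsilon)^\eta$ at the $2q$ new points of a period. Lemma 6, (9.1) and (9.2) give
$$\Lambda^2\le\pi^2\varepsilon t^2\,\frac{1+2\eta}\eta\Big(\frac{e^2}\varepsilon\Big)^{2\eta}.\tag{9.3}$$
This extends to $\eta=\varepsilon$, by increasing $\eta$ and $t$ slightly and passing to the limit.

Take $\eta=\min\{t,1/(2L)\}$, which is at least $\varepsilon$. Then (9.3) gives the upper bound in Theorem 2. It also gives $\Lambda^2\le C\varepsilon t(1+tL)\le C\Theta$.

Next let $s\ge1/4$, and let $\kappa$ exceed a large absolute constant. Take $\eta=1/\log\kappa$ and $n=\lceil1/(1-s)\rceil$. By (9.1), marked indices differ by at least $\lfloor m/q\rfloor>2n$.

For each marked $k$, replace the points inside $[z_{k-n},z_{k+n}]$ by the $2n$ points which cut this interval into equal parts. The new gaps have length $h=(2na+\eta)/(2n+1)$, and
$$s\le a-\frac1{2n}\le h<a .$$
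Each old gap contains at most six new points. By Lemma 7, the sum of $g^2$ over the new points of one interval is at most
$$C\sum_{i=1}^n(m/i)^{2\eta}\le Cn(m/n)^{2\eta}\le Cn\kappa^{2\eta}\le Cn .$$
Hence $\Lambda^2\le Cnq/m\le C(\log\kappa)/\kappa\le C\Theta$.

In the remaining cases, either $\varepsilon\ge1/4$, or $s\ge1/4$ and $\kappa$ is bounded. Then $\Theta\ge c$, while Example 1 gives $\Lambda^2\le2$. □

## §10. Extension to Fourier Matrices

For nodes $u_1,\dots,u_M\in\mathbb R/\mathbb Z$, let $\mathcal F$ be the $M\times N$ matrix $(e^{2\pi iku_j})$, $0\le k<N$. Its smallest singular value is the richness of the nodes for trigonometric polynomials, in the sense of [13, §10].

**Theorem 4.** *Fix $0<s<1$. If $N\ge2$ and all cyclic gaps between the nodes lie in $[s/N,1/N]$, then*
$$\sigma_{\min}(\mathcal F)\ge c_s\sqrt{\log N}.$$
*For every large $N$ there are such nodes with $\sigma_{\min}(\mathcal F)\le C_s\sqrt{\log N}$.*

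**Proof.** Let $T=N-\frac12$, and let $\bar x$ consist of the points $T(u_j+k)$, $k\in\mathbb Z$. Its gaps lie in $[s/2,1-1/(2N)]$. Apply Lemma 6 to
$$g(x)=\sum_{k=0}^{N-1}a_ke^{2\pi i(k-(N-1)/2)x/T}.$$
With Theorem 1 this gives
$$\sigma_{\min}^2\ge T\,\Lambda\big(1/(2N),s/2\big)^2\ge c_s\log N .$$

Conversely, use the sets of Section 9 with $\varepsilon=1/N$ and $m=N-1$, and divide their points by $m$. The gaps then lie in $[s/N,1/N]$. Up to a unimodular factor, $g(mu)$ is a polynomial in $e^{2\pi iu}$ of degree $N-1$. The squared norm of its coefficient vector is $m^{-1}\int_0^mg^2$. The estimates of Section 9 therefore give $\sigma_{\min}^2\le Cm\Theta\le C_s\log N$. □

For such nodes the largest singular value has order $\sqrt N$, by the large sieve inequality. So the worst condition number has order $\sqrt{N/\log N}$. The estimates of [7], which do not use separation, give only $O(N)$.

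**Remark.** *For fixed $0<s<1/4$, (9.3) shows that $\limsup_{\varepsilon\to0}\Lambda^2/(\varepsilon L)\le2e\pi^2s^2$. Theorem 1 shows that the lower limit is at least $cs^2$. We have not decided whether the limit exists.*
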